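# A Short Proof of the Guarantees of Adaptive Stochastic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Stamouli, Tsiamis, Morari and Pappas on adaptive stochastic MPC. The setting is a known linear system with i.i.d. zero-mean noise whose bound is known and whose distribution is not. If the controller is initially feasible, it stays feasible and drives the state to the minimal robust invariant set. With probability at least $1-\delta$, it also satisfies the chance constraints, conditioned on the past, at all times after the initial one. We write the online problem over infinite trajectories, which removes the terminal set and terminal cost from the analysis. One identity then gives feasibility and convergence, and reduces safety to a scalar estimate about the noise alone. A separate short argument shows that the same controller satisfies the unconditional chance constraints at every positive time, with no loss due to $\delta$.

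## 1 Introduction

Stochastic model predictive control (SMPC) keeps its nominal predictions a margin away from the state constraints, so that violations are rare. The appropriate margin depends on the noise distribution. When the margin is learned during operation, the online problem becomes random and time-varying, and its guarantees need a new justification.

The controller studied here descends from the tube-based MPC of [Mayne et al., 2005], whose margins cover every admissible disturbance. In [Kouvaritakis et al., 2010], the latest disturbance is treated probabilistically and the earlier ones in the worst case; see also [Lorenzen et al., 2017]. Margins based on two known or estimated moments are studied in [Calafiore and El Ghaoui, 2006; Comden et al., 2021].

The closest work is [Stamouli et al., 2022], which introduces the controller and states the result we prove as its Theorem 2. That proof treats the chance constraints at each prediction step and compares the learned constraints with those of a benchmark controller. It then checks a shifted solution against changing terminal sets and concludes with a Lyapunov argument. Later work on uncertain noise statistics, such as [Capone et al., 2023; Sun et al., 2026], concerns other controllers, and we know of no other proof of this theorem.

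In this paper, we keep the controller and all its constants and simplify the analysis. For bounded i.i.d. zero-mean noise and a feasible initial problem, our contributions are as follows:

i) We obtain feasibility, convergence and a pathwise bound on constraint violation from one identity, for any nonincreasing margins. No terminal condition has to be re-verified, and no stability theorem is invoked.

ii) We deduce the time-uniform guarantee for $x_1,x_2,\ldots$ from one scalar estimate, without a benchmark controller or multi-step error predictions.

iii) As a supplement, we prove that $x_1,x_2,\ldots$ satisfy the unconditional chance constraints at the prescribed levels, for every $\delta\in(0,1)$.

The tools are classical. Infinite predictions with finitely many free inputs, and the use of their tails, appear in [Rawlings and Muske, 1993; Kouvaritakis and Cannon, 2016]. The description of the maximal invariant set is from [Gilbert and Tan, 1991]. Nested sets are a standard route to feasibility in adaptive MPC [Lu et al., 2019]. Like the original proof, ours uses the inequalities of Cantelli and Hoeffding and a union bound; we include the standard derivations of both inequalities. Appendix A contains the entire proof of the theorem, and Appendix B contains two extensions.

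## 2 Problem Formulation

The state $x_t\in\mathbb R^n$ and the input $u_t\in\mathbb R^m$ obey
$$x_{t+1}=Ax_t+Bu_t+w_t, \tag{1}$$
where $A,B$ are known and $x_0$ is deterministic.

**Assumption 1.** The vectors $w_t$ are i.i.d., have mean zero, and lie in $\mathcal W=\{w:\|w\|_\infty\le a_w\}$ for a known $a_w>0$.

The stage cost is $\ell(x,u)=x^TQx+u^TRu$ with $Q,R\succ0$. Inputs must lie in a polytope $\mathcal U$ containing the origin. For $j=1,\ldots,n_x$, we are given $g_j\ne0$, $h_j\in\mathbb R$ and $\alpha_j\in(0,1)$. The chance constraints on the decision made at time $t\ge0$ are
$$\mathbb P_t\big(g_j^Tx_{t+1}\le h_j\big)\ge1-\alpha_j,\qquad j=1,\ldots,n_x. \tag{2}$$
Here $\mathbb P_t$ is probability conditioned on the past, that is, with $w_0,\ldots,w_{t-1}$ held fixed.

**Remark 1.** The conditioning is implicit in [Stamouli et al., 2022]. It makes (2) a property of the observed samples, which can therefore hold "with probability $1-\delta$". Appendix B.1 proves the unconditional version as well, so both readings are covered. The constraint on $x_0$ is a condition on the data that no controller can affect (see Section 6).

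## 3 Adaptive Tube-based SMPC

We recall the controller of [Stamouli et al., 2022]. Fix a horizon $N\ge1$ and gains $K,\bar K$ for which $A_{cl}=A+BK$ and $\bar A_{cl}=A+B\bar K$ are Schur stable. The minimal robust invariant set
$$\mathcal E=\Big\{\sum_{i\ge0}A_{cl}^i\omega_i:\ \omega_i\in\mathcal W\Big\}$$
is compact and convex, and $\mathcal E=A_{cl}\mathcal E\oplus\mathcal W$. Put $\mathcal V=\{v:v+K\mathcal E\subseteq\mathcal U\}$ and
$$\gamma_j=\max_{e\in\mathcal E}g_j^TA_{cl}e,\qquad c_j=\|g_j\|_1a_w,\qquad f_j=\sqrt{(1-\alpha_j)/\alpha_j}.$$

Past noise values are recovered from (1). For $\delta\in(0,1)$ and $t\ge1$, let
$$s_{tj}=\frac1t\sum_{i=0}^{t-1}(g_j^Tw_i)^2,\qquad \varepsilon_t=\frac{36\,\delta}{\pi^4t^2n_x^2},\qquad r_{tj}=c_j^2\sqrt{\frac{\log(1/\varepsilon_t)}{2t}}. \tag{3}$$
The *margins* are $b_{0j}=c_j$ and
$$b_{tj}=\min\Big\{c_j,\ \min_{1\le\tau\le t}f_j\sqrt{s_{\tau j}+r_{\tau j}}\Big\}. \tag{4}$$
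They define the nominal constraint sets
$$\mathcal Z^t=\{z:\ g_j^Tz\le h_j-\gamma_j-b_{tj}\ \text{ for all }j\}.$$
In particular, $\mathcal Z^0$ is the constraint set of robust tube-based MPC.

The terminal set $\mathcal Z_f^t$ is the largest subset of $\mathcal C^t=\{z\in\mathcal Z^t:\bar Kz\in\mathcal V\}$ that $\bar A_{cl}$ maps into itself. The terminal weight $P$ is the unique solution of $P=\bar A_{cl}^TP\bar A_{cl}+Q+\bar K^TR\bar K$. At time $t$, the controller solves
$$\begin{aligned}
J_t=\min_{z,v}\quad&z_N^TPz_N+\sum_{k=0}^{N-1}\ell(z_k,v_k)\\
\text{s.t.}\quad&z_{k+1}=Az_k+Bv_k,\quad v_k\in\mathcal V\quad(0\le k<N),\\
&z_k\in\mathcal Z^t\quad(1\le k<N),\qquad z_N\in\mathcal Z_f^t,\qquad x_t-z_0\in\mathcal E,
\end{aligned} \tag{5}$$
and uses the minimizer to apply
$$u_t=v_0+K(x_t-z_0). \tag{6}$$

## 4 Tube-based MPC under Nonincreasing Margins

The terminal set and terminal cost in (5) summarize the constraints and cost of continuing forever with the gain $\bar K$. Once this continuation is written out, all stages have the same form. Deleting the first stage of the current solution then gives a feasible solution for the next time step, provided that the margins do not increase.

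**Lemma 1.** *Let $w_t\in\mathcal W$ be any sequence, and let the margins $b_{tj}$ be any real numbers that are nonincreasing in $t$. Suppose that (5) is feasible at $t=0$. Then, under (6), for every $t\ge0$ problem (5) has a unique minimizer, $u_t\in\mathcal U$, and*
$$g_j^Tx_{t+1}-h_j\le g_j^Tw_t-b_{tj}\qquad\text{for all }j. \tag{7}$$
*Moreover, in the Euclidean distance,*
$$\sum_{t\ge0}\operatorname{dist}(x_t,\mathcal E)^2\le J_0/\lambda_{\min}(Q). \tag{8}$$

## 5 Guarantees under Unknown Noise Statistics

By (7), a violation requires the new sample $g_j^Tw_t$ to exceed the margin $b_{tj}$, which depends only on earlier samples. Neither quantity involves the system or the optimization. Comparing them gives the main theorem.

**Theorem 1 (Adaptive SMPC; Theorem 2 of [Stamouli et al., 2022]).** *Let Assumption 1 hold, let $\delta\in(0,1)$, and suppose that (5), with the margins (4), is feasible at $t=0$. Then the closed loop (1), (5), (6) has the following properties.*

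*i) For every noise realization, (5) is feasible and $u_t\in\mathcal U$ at all $t\ge0$.*

*ii) On an event of probability at least $1-\delta/n_x\ge1-\delta$, the chance constraints (2) hold simultaneously for all $t\ge0$.*

*iii) For every noise realization, $\operatorname{dist}(x_t,\mathcal E)\to0$.*

**Remark 2.** The table shows what replaces each step of the original proof.

| Original proof | Present proof |
|---|---|
| Append a terminal input and check each group of constraints, using invariance and nesting of the terminal sets | Delete the first term of a sequence |
| Expand two costs and cancel their terminal terms | Delete the first term of a sum |
| Apply a Lyapunov argument to a value function that changes with time | Telescope the numbers $J_t$ |
| Treat each prediction step, then pass through the benchmark constraints | Inequality (7) |
| Weight the failure probabilities by time and by constraint, then rescale $\delta$ | Sum the series $\sum_t\varepsilon_t$ |

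The link to the benchmark is retained. On the event constructed in the proof, $b_{tj}\ge\min\{c_j,f_j\sqrt{g_j^T\Sigma_wg_j}\}$ for all $t$ and $j$, where $\Sigma_w$ is the noise covariance. This says that every $\mathcal Z^t$ lies in the benchmark constraint set of [Stamouli et al., 2022].

## 6 Case Study: A Scalar System

A small example clarifies two points in the original statement and proof. Take $A=K=\bar K=0$, $B=Q=R=N=a_w=1$ and $\mathcal U=[-1,1]$, with the single state constraint $x\le2$. Then $\mathcal E=[-1,1]$ and $\mathcal Z^0=\mathcal Z_f^0=(-\infty,1]$.

First, the choice $z_0=x_0$, $v_0=0$ is feasible for every $x_0$, including $x_0=3$. Initial feasibility therefore does not imply the constraint on $x_0$. A version of the theorem that includes this constraint must assume $g_j^Tx_0\le h_j$ for all $j$, and it then follows from Theorem 1.

Second, $J_0=\operatorname{dist}(x_0,\mathcal E)^2$ vanishes on all of $\mathcal E$. The original proof asserts that the optimal value is positive and strictly decreases at every nonzero feasible state, and this fails on $\mathcal E\setminus\{0\}$. The conclusion is unaffected, since (8) needs neither property.

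## 7 Conclusion and Future Work

We derived the guarantees of adaptive tube-based SMPC under bounded i.i.d. noise from one pathwise lemma and one scalar estimate. Lemma 1 applies to every nonincreasing margin rule, so a different estimator requires only a new bound on the probability that $g_j^Tw_t>b_{tj}$. The quantile-based margins suggested in [Stamouli et al., 2022] are a natural candidate. Margins that must sometimes increase, for instance under a drifting noise distribution, are outside the scope of this argument.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Call $(z_k,v_k)_{k\ge0}$ a *plan* if $z_{k+1}=Az_k+Bv_k$ for all $k\ge0$ and $v_k=\bar Kz_k$ for all $k\ge N$. The largest invariant subset of $\mathcal C^t$ consists of the points whose whole orbit stays in $\mathcal C^t$. Iterating the equation for $P$ gives $z_N^TPz_N=\sum_{k\ge N}\ell(z_k,v_k)$. Hence (5) is the problem of minimizing $\sum_{k\ge0}\ell(z_k,v_k)$ over plans with
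$$x_t-z_0\in\mathcal E,\qquad (z_{k+1},v_k)\in\mathcal Z^t\times\mathcal V\quad\text{for all }k\ge0. \tag{9}$$
In the free variables $z_0,v_0,\ldots,v_{N-1}$, the cost is a positive definite quadratic form and the feasible set is closed and convex. Feasibility therefore gives a unique minimizer.

Suppose that the problem is feasible at time $t$. Take the optimal plan and put $e=x_t-z_0\in\mathcal E$. Then $u_t=v_0+Ke\in\mathcal U$, and
$$x_{t+1}=z_1+A_{cl}e+w_t. \tag{10}$$
Multiplying by $g_j^T$ gives (7), because $z_1\in\mathcal Z^t$ and $g_j^TA_{cl}e\le\gamma_j$.

Identity (10) also gives $x_{t+1}-z_1\in\mathcal E$. Since $\mathcal Z^t\subseteq\mathcal Z^{t+1}$, deleting $(z_0,v_0)$ leaves a plan that satisfies (9) at time $t+1$. So feasibility persists, and
$$0\le J_{t+1}\le J_t-\ell(z_0,v_0)\le J_t-\lambda_{\min}(Q)\operatorname{dist}(x_t,\mathcal E)^2,$$
where the last step uses $z_0=x_t-e$. Summing over $t$ gives (8). ∎

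### A.2 Proof of Theorem 1

The margins (4) are nonincreasing, so Lemma 1 gives i) and iii).

For ii), fix $j$ and omit it from the notation. The variables $Y_t=g^Tw_t$ are i.i.d. in $[-c,c]$, with mean zero and some variance $\sigma^2$. Put $q=\min\{c,f\sigma\}$. Then $\mathbb P(Y_t>q)\le\alpha$. This is immediate if $q=c$ or $\sigma=0$. Otherwise it is Cantelli's inequality: the function $\varphi(y)=\big(\alpha+(1-\alpha)y/(f\sigma)\big)^2$ is at least $1$ for $y\ge f\sigma$, and
$$\mathbb E\varphi(Y_t)=\alpha^2+(1-\alpha)^2/f^2=\alpha. \tag{11}$$

The past determines $b_t$ and is independent of $Y_t$. By (7), the $j$th constraint in (2) therefore holds whenever $b_t\ge q$. By (4), $b_t<q$ is possible only if $s_\tau<\sigma^2-r_\tau$ for some $\tau\ge1$.

Now $s_\tau$ averages $\tau$ independent variables in $[0,c^2]$ with mean $\sigma^2$. The inequality of [Hoeffding, 1963] states that
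$$\mathbb P(s_\tau\le\sigma^2-r)\le\exp(-2\tau r^2/c^4)\qquad\text{for all }r>0. \tag{12}$$
At $r=r_\tau$, the right side equals $\varepsilon_\tau$. Since $36/\pi^4<1/2$ and $\sum_\tau\tau^{-2}<2$,
$$\mathbb P(b_t<q\text{ for some }t)\le\sum_{\tau\ge1}\varepsilon_\tau<\delta/n_x^2.$$
Summing over the $n_x$ constraints proves ii). ∎

For completeness, here is the usual derivation of (12). The function $\psi(\lambda)=\log\mathbb Ee^{\lambda(\sigma^2-Y_0^2)}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $Y_0^2\in[0,c^2]$ under an exponentially tilted law, and is thus at most $c^4/4$. Hence $\psi(\lambda)\le\lambda^2c^4/8$. Markov's inequality bounds the left side of (12) by $e^{\tau(\psi(\lambda)-\lambda r)}$, and $\lambda=4r/c^4$ gives the claim.

## Appendix B Extensions

Theorem 1 does not depend on this appendix. We keep the notation of A.2.

### B.1 Extension to Unconditional Chance Constraints

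Averaging Theorem 1 ii) over the past bounds the violation probability by $\alpha_j+\delta/n_x$. In a static setting, [Comden et al., 2021] compensate for such a loss by adjusting the margin. The margins (4) need no adjustment. The proof uses Markov's inequality with an independent random threshold, as in [Ramdas and Manole, 2023].

**Proposition 1.** *Under the hypotheses of Theorem 1, $\mathbb P(g_j^Tx_t\le h_j)\ge1-\alpha_j$ for every $t\ge1$ and every $j$.*

*Proof.* The states are measurable: the value of (5) is lower semicontinuous in the state and margins, so its unique minimizer has a Borel graph.

By (7), it suffices to show that $\mathbb P(Y_t>b_t)\le\alpha$ for all $t\ge0$. Since $b_t\ge0$, we may assume $\sigma>0$. We claim that
$$\mathbb P(b_t<y)\le\varphi(y)\qquad\text{for all }y\le c.$$
This is clear if $y\le0$ or $y\ge f\sigma$. Otherwise, write $y=\theta f\sigma$ with $0<\theta<1$, and put $p=\theta^{-4}$.

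If $b_t<y$, then $s_\tau+r_\tau<\theta^2\sigma^2$ for some $\tau$. As $s_\tau\ge0$, this implies $s_\tau<\sigma^2-r_\tau/\theta^2$, which by (12) has probability at most $\varepsilon_\tau^p$. Using $\varepsilon_\tau<1/2$, $\sum_\tau\varepsilon_\tau<1$ and $4^{p-1}\ge p$, we obtain
$$\mathbb P(b_t<y)\le\sum_\tau\varepsilon_\tau^p\le2^{1-p}\le p^{-1/2}=\theta^2\le\big(\alpha+(1-\alpha)\theta\big)^2=\varphi(y).$$
Since $Y_t$ and $b_t$ are independent, the claim and (11) give $\mathbb P(Y_t>b_t)\le\mathbb E\varphi(Y_t)=\alpha$. ∎

### B.2 Extension to Unknown Noise Mean

Now let $\mu=\mathbb EY_t$ be unknown. Write $m_\tau=\frac1\tau\sum_{i<\tau}Y_i$ and $\tilde s_\tau=\frac1\tau\sum_{i<\tau}(Y_i-m_\tau)^2$. Appendix B of [Stamouli et al., 2022] replaces $f\sqrt{s_\tau+r_\tau}$ in (4) by
$$\beta_\tau=m_\tau+\rho_\tau+f\sqrt{\tilde s_\tau+\rho_\tau^2+d_\tau},$$
where
$$\rho_\tau=c\sqrt{\frac{2\log(4/\varepsilon_\tau)}{\tau}},\qquad d_\tau=4c^2\sqrt{\frac{\log(2/\varepsilon_\tau)}{2\tau}}.$$

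With these margins, Theorem 1 holds without the zero-mean assumption. Lemma 1 applies unchanged. Apply Hoeffding's inequality to $\pm Y_i\in[-c,c]$ and to $(Y_i-\mu)^2\in[0,4c^2]$, with $c^4$ in (12) replaced by the squared length of the interval. Each of the inequalities
$$|m_\tau-\mu|\le\rho_\tau,\qquad \sigma^2\le\frac1\tau\sum_{i<\tau}(Y_i-\mu)^2+d_\tau$$
then fails with probability at most $\varepsilon_\tau/2$. The last average equals $\tilde s_\tau+(m_\tau-\mu)^2$, so together they give $\beta_\tau\ge\mu+f\sigma$. The proof in A.2 now applies with $q=\min\{c,\mu+f\sigma\}$ and with $\varphi(Y_t-\mu)$ in (11).
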